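\documentclass{article}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ES}{\mathrm{ES}_\alpha}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ov}{\overline{v}}
\newcommand{\uv}{\underline{v}}

\begin{document}

\title{Sharp minimax gaps for Dynkin games under expected shortfall
with Poisson random intervention times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-sum Dynkin games in which the players may stop only at the
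arrival times of two independent, publicly observed Poisson processes. Liang
and Sun showed that these games have a value under certainty equivalent
criteria. Under expected shortfall the value can fail to exist, and we
determine by how much. For adapted payoffs in $[0,1]$, an upper value $v$
exceeds the lower value by at most
$v(1-v)/(1+\sqrt{2(1-v)})^2$. For every tail probability $\alpha\le 1/2$ and
every $v\in(0,1)$, explicit games with a long horizon approach this bound.
Consequently, for bounded nonnegative adapted payoffs, the lower value is at
least $2(\sqrt2-1)$ times the upper value if the upper tail is averaged, and at
least $1/2$ times the upper value if the lower tail is averaged. Both constants
are optimal for each $\alpha\le1/2$. If the amount due on stopping is revealed
only at maturity, the best constants valid for all $\alpha$ fall to $1-1/e$ and
$0$.\\

\noindent\textit{Keywords}: Dynkin games, Poisson signal times, expected
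shortfall, minimax gap, sharp inequalities\\

\noindent\textit{Mathematics Subject Classification (2020)}: 91A55, 60G40,
91G70.
\end{abstract}

\section{Introduction}

There are two common ways to express an attitude to risk in a stopping problem.
One is to evaluate the payoff $X$ by a certainty equivalent $g^{-1}(\E[g(X)])$.
The other is to average the worst outcomes. For a cost $X$ with quantile
function $F_X^{-1}$, this gives the \emph{expected shortfall}
\[
\ES(X)=\frac1\alpha\int_{1-\alpha}^1F_X^{-1}(u)\,du,\qquad 0<\alpha<1,
\]
also known as conditional or average value-at-risk.

Liang and Sun \cite{LS20} solved Dynkin games of the first kind when each player
can stop only at the signals of his own Poisson process. Subject to
integrability, the game has a value for every strictly increasing $g$, without
any order between the payoffs. In this paper we ask how much of that conclusion
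survives for the criterion
\[
J(\sigma,\tau)=\ES(R(\sigma,\tau)),
\]
where $R(\sigma,\tau)$ is the amount that the minimizing player, who chooses
$\sigma$, pays to the maximizing player, who chooses $\tau$.

For adapted payoffs in $[0,1]$, we prove that the upper value $\ov$ and the
lower value $\uv$ satisfy
\begin{equation}\label{intro}
0\le \ov-\uv\le\frac{\ov\,(1-\ov)}{\big(1+\sqrt{2(1-\ov)}\big)^2}.
\end{equation}
The bound does not depend on the horizon, the signal intensities or $\alpha$.
For each $\alpha\le1/2$, it describes exactly the closure of the set of pairs
$(\ov,\uv)$ obtained as the horizon and the payoffs vary. Hence the identity
$\uv=\ov$ of \cite{LS20} is false for expected shortfall, even though the
players have perfect information and never move together. For bounded
nonnegative payoffs, what remains of it is
\[
\uv\ge2(\sqrt2-1)\,\ov\approx0.828\,\ov .
\]

The main difficulty is that expected shortfall does not obey the tower property.
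It is, however, a minimum of expectations indexed by a threshold $m$. In the
upper value the maximizer effectively knows $m$, whereas in the lower value he
needs one stopping rule that does well for all $m$. We show that the loss from
using a wrong threshold is bounded by the distance between a single convex
function and its tangents, however many signals the game contains (Lemma
\ref{structure}). The strategy achieving this carries a running threshold, which
is lowered whenever the opponent passes up a stop that was optimal for it. An
extremal problem for convex functions then gives (\ref{intro}).

The argument uses the fact that a player who stops knows the amount to be paid.
Under a certainty equivalent this is immaterial to the existence of a value,
since an unknown amount can be replaced by its conditional certainty equivalent.
Under expected shortfall it changes the answer. When settlement is deferred to
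maturity, we find a second boundary curve, sharp as $\alpha\downarrow0$, and the
best constant valid for all $\alpha$ becomes $1-1/e$.

We now discuss related work. Stopping games go back to Dynkin \cite{Dyn}, and
stopping at Poisson times to Dupuis and Wang \cite{DW}. Games with Poisson
constraints were studied by Liang and Sun \cite{LS19,LS20}, Lempa and Saarinen
\cite{LeS}, and Hobson, Liang and Wang \cite{HLW}. In these papers the criterion
is an increasing function of one expectation. The same is true of the entropic
turn-based games of Baier et al.\ \cite{BCMP}. The threshold representation of
expected shortfall is due to Rockafellar and Uryasev \cite{RU}. It was applied
to Markov decision processes by B\"auerle and Ott \cite{BO}, and to one-player
stopping by Belomestny and Kr\"atschmer \cite{BK} and Jeong and Hong \cite{JH}.
Our formula for the upper value rests on the same exchange of supremum and
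minimum as in \cite{BK}.

Criteria that are nonlinear in the probabilities are known to destroy equilibria
of simultaneous-move games. See Crawford \cite{Cra} and, for expected shortfall,
\cite{GMM} and the references there. Whitmeyer \cite{Whi} recently showed, under
regularity conditions on the criterion, that the minimax identity holds in all
finite matrix games exactly when the criterion satisfies weak betweenness. Chen
et al.\ \cite{CFKSW} showed that turn-based games with several objectives need
not be determined. These results are qualitative, and we know of no earlier sharp
bound on the minimax gap of a stopping game under expected shortfall. The form of
our result, a region of attainable pairs, is modelled on the prophet regions of
optimal stopping (see Hill \cite{Hill}).

Section 2 sets up the game and states the main result. Section 3 proves the
bound, and section 4 treats deferred settlement. The extremal games are
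constructed in section 5, and section 6 concludes.

\section{Constrained Dynkin games under expected shortfall}

We work in the model of \cite{LS20}. A complete probability space
$(\Omega,\mathcal F,\PP)$ carries a Brownian motion $W$, with augmented
filtration $\mathbb F=(\mathcal F_t)_{t\ge0}$, and two sequences
$T^{(i)}=(T^{(i)}_n)_{n\ge1}$ of Poisson arrival times with intensities
$\lambda^{(i)}>0$, $i=1,2$. The three are independent. Both players observe the
augmented filtration $\mathbb G=(\G_t)_{t\ge0}$ generated by all three.

The horizon $T$ is a finite $\mathbb F$-stopping time, and $T^{(i)}_{M_i}$ is the
first arrival of $T^{(i)}$ after $T$. Let $\mathcal R^{(i)}$ be the set of
$\mathbb G$-stopping times with values in $\{T^{(i)}_1,\dots,T^{(i)}_{M_i}\}$.
Choosing $T^{(i)}_{M_i}$ means not stopping. Player I chooses
$\sigma\in\mathcal R^{(1)}$, Player II chooses $\tau\in\mathcal R^{(2)}$, and
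Player I pays
\[
R(\sigma,\tau)=\xi\one_{\{\sigma\wedge\tau\ge T\}}
+L_\tau\one_{\{\tau<T,\,\tau\le\sigma\}}
+U_\sigma\one_{\{\sigma<T,\,\sigma<\tau\}}.
\]
Discounting and running payoffs are absorbed in $L$, $U$ and $\xi$, which
correspond to $\tilde L$, $\tilde U$ and $\tilde\xi$ in \cite{LS20}. The upper
and lower values are
\[
\ov=\inf_{\sigma}\sup_{\tau}\ES(R(\sigma,\tau)),\qquad
\uv=\sup_{\tau}\inf_{\sigma}\ES(R(\sigma,\tau)).
\]
Expected shortfall commutes with increasing affine maps, so bounded payoffs can
be normalized as follows.

\begin{assumption}\label{A1}
The processes $L$ and $U$ are $\mathbb F$-progressively measurable, $\xi$ is
$\mathcal F_T$-measurable, and all three take values in $[0,1]$.
\end{assumption}

No order between $L$ and $U$ is imposed. For $X$ with values in $[0,1]$, the
formula of \cite{RU} reads
\begin{equation}\label{RU}
\ES(X)=\min_{m\in[0,1]}\Big\{m+\frac1\alpha\E[(X-m)^+]\Big\}.
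\end{equation}
Let $Y(m)$ be the value of the risk-neutral game with payoff
$(R(\sigma,\tau)-m)^+$. Its existence is checked in section 3. For bounded $T$,
it can be computed from the backward stochastic differential equation of
\cite{LS20}.

\subsection{Main result}

Define
\[
\delta(v)=\frac{v(1-v)}{\big(1+\sqrt{2(1-v)}\big)^2},\qquad v\in[0,1].
\]

\begin{theorem}\label{main}
Fix $\alpha\in(0,1)$ and $\lambda^{(1)},\lambda^{(2)}>0$.

(i) Under Assumption \ref{A1},
\[
\ov=\min_{m\in[0,1]}\{m+Y(m)/\alpha\}
\qquad\text{and}\qquad 0\le\ov-\uv\le\delta(\ov).
\]

(ii) Let $\alpha\le1/2$, $v\in(0,1)$ and $0<d\le\delta(v)$. There are games
satisfying Assumption \ref{A1}, with deterministic horizon $T$, with $L\le U$
and with three possible payoffs, such that $(\ov,\uv)\to(v,v-d)$ as
$T\to\infty$.
\end{theorem}

The criterion $\ES$ describes a risk-averse minimizer. A risk-averse maximizer
would use the lower tail average $-\ES(-X)$. We write $\ov^-$ and $\uv^-$ for
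the upper and lower values under that criterion.

\begin{corollary}\label{ratio}
Suppose that the payoffs are measurable as in Assumption \ref{A1}, bounded and
nonnegative. Then
\[
\uv\ge2(\sqrt2-1)\,\ov\qquad\text{and}\qquad\uv^-\ge\tfrac12\,\ov^-.
\]
For each $\alpha\le1/2$, both constants are the largest that hold for all such
games.
\end{corollary}

\begin{proof}
Scale the payoffs into $[0,1]$ and put $\gamma=\sqrt{2(1-v)}$. Then
$\delta(v)/v=\gamma^2/(2(1+\gamma)^2)$ increases to $3-2\sqrt2$ as
$v\downarrow0$. Theorem \ref{main} gives the first inequality and its
optimality.

Next, replace $R$ by $1-R$ and exchange the players. Simultaneous signals have
probability zero, so the new game has the same form. Its upper and lower values
under $\ES$ are $1-\uv^-$ and $1-\ov^-$. The ratio
$\delta(v)/(1-v)=v/(1+\gamma)^2$ increases to $1$ as $v\uparrow1$. Hence
$\ov^--\uv^-\le\uv^-$, and this is optimal as well.
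\end{proof}

Part (ii) of Theorem \ref{main} is proved in section \ref{ex1}.

\section{Proof of Theorem \ref{main}(i)}

As in \cite{LS20}, merge the two signal sequences into
$\theta_1<\theta_2<\cdots$. Let
\[
E^{(i)}_k=\{\theta_k\in T^{(i)},\ \theta_k<T\}\in\G_{\theta_k}
\]
be the event that player $i$ may stop at the $k$th signal. Put
$X_k=U_{\theta_k}$ on $E^{(1)}_k$, $X_k=L_{\theta_k}$ on $E^{(2)}_k$, and $X_k=0$
elsewhere. A strategy of player $i$ amounts to choosing, for each $k$, a
$\G_{\theta_k}$-measurable subset of $E^{(i)}_k$ on which he stops if the game
is still running. In particular, two strategies of the same player can be pasted
along any event of $\G_{\theta_1}$.

In the \emph{$N$-signal game}, stops after $\theta_N$ are ignored and $\xi$ is
paid instead. This changes the payoff only on $\{\theta_{N+1}<T\}$, whose
probability tends to zero. By (\ref{RU}), the upper and lower values of the
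$N$-signal game converge to $\ov$ and $\uv$. The risk-neutral upper and lower
values converge too, uniformly in $m$. Since $\delta$ is continuous, it suffices
to treat the $N$-signal game, and we do so for the rest of this section.

It is convenient to replace the threshold $m\in[0,1)$ by $y=m/(1-m)$. For
$x\in[0,1]$ and $y\ge0$, put
\[
\varphi_x(y)=\big(x-(1-x)y\big)^+,\qquad\text{so that}\qquad
(x-m)^+=(1-m)\varphi_x(y).
\]
Each $\varphi_x$ is nonincreasing and $1$-Lipschitz. Define random functions of
$y$ by $V_{N+1}=\varphi_\xi$ and, for $k=N,\dots,1$,
\begin{equation}\label{rec}
C_k=\E[V_{k+1}\,|\,\G_{\theta_k}],\qquad
V_k=\begin{cases}
\min\{\varphi_{X_k},C_k\}&\text{on }E^{(1)}_k,\\
\max\{\varphi_{X_k},C_k\}&\text{on }E^{(2)}_k,\\
C_k&\text{elsewhere.}
\end{cases}
\end{equation}
Conditional expectations of random functions are taken with respect to regular
conditional distributions. They therefore preserve monotonicity,
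right-continuity and Lipschitz bounds, and may be evaluated at
$\G_{\theta_k}$-measurable arguments.

Let $V=\E[V_1]$. By backward induction, for each fixed $y$ the risk-neutral game
with payoff $\varphi_{R(\sigma,\tau)}(y)$ has value $V(y)$. A saddle point is
obtained when each player stops at his first opportunity with
$V_k(y)=\varphi_{X_k}(y)$. Thus $Y(m)=(1-m)V(y)$ exists, and by the
approximation above it also exists in the original game.

Call a function $H$ on $[0,\infty)$ \emph{guaranteed} if, for all
$\varepsilon>0$ and $K<\infty$, there is a strategy $\tau$ such that
\[
\E[\varphi_{R(\sigma,\tau)}(y)]\ge H(y)-\varepsilon
\qquad\text{for all $\sigma$ and all }y\in[0,K].
\]
Positive parts, minorants and locally uniform limits of guaranteed functions are
clearly guaranteed.

\begin{lemma}\label{convex}
(i) Convex combinations of guaranteed functions are guaranteed.

(ii) If $w\in[0,1)$ and $\alpha\varphi_w$ is guaranteed, then $\uv\ge w$.

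(iii) We have $\ov=\min_{m\in[0,1]}\{m+Y(m)/\alpha\}$. In particular,
$V\ge\alpha\varphi_v$ whenever $0\le v\le\ov$.
\end{lemma}

\begin{proof}
(i) We use purification in the manner of \cite{DWW}. Put
$Z_\tau(y)=\essinf_\sigma\E[\varphi_{R(\sigma,\tau)}(y)\,|\,\G_{\theta_1}]$.
By pasting, this family is directed downwards, so
$\E[Z_\tau(y)]=\inf_\sigma\E[\varphi_{R(\sigma,\tau)}(y)]$.

Fix $\tau,\tau'$, a weight $\pi\in[0,1]$ and points $y_1,\dots,y_n$. The
$\sigma$-field $\G_{\theta_1}$ is atomless, because $\theta_1$ has a density.
Lyapunov's convexity theorem gives $A\in\G_{\theta_1}$ with
$\E[\one_AZ]=\pi\E[Z]$ for each of the $2n$ variables $Z=Z_\tau(y_j)$ and
$Z=Z_{\tau'}(y_j)$. For $\tau''=\tau\one_A+\tau'\one_{A^c}$ we obtain
\[
\inf_\sigma\E[\varphi_{R(\sigma,\tau'')}(y)]
\ge\pi\E[Z_\tau(y)]+(1-\pi)\E[Z_{\tau'}(y)],\qquad y=y_1,\dots,y_n.
\]
Both sides are $1$-Lipschitz in $y$, so a fine grid in $[0,K]$ gives the claim.

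(ii) Take $K=w/(1-w)$. The corresponding $\tau$ satisfies
$\E[(R(\sigma,\tau)-m)^+]\ge\alpha(w-m)-\varepsilon$ for all $\sigma$ and
$m\le w$, and trivially for $m>w$. By (\ref{RU}), $\uv\ge w-\varepsilon/\alpha$.

(iii) Fixing $m$ in (\ref{RU}) gives $\ov\le m+Y(m)/\alpha$. For the converse,
fix $\sigma$ and put $F_\tau(m)=m+\E[(R(\sigma,\tau)-m)^+]/\alpha$. These
functions are convex, uniformly bounded and uniformly Lipschitz. Their closure
in $C[0,1]$ is therefore compact, and it is convex by the pasting argument of
(i). Sion's minimax theorem \cite{Sion}, applied to the continuous affine-convex
map $(F,m)\mapsto F(m)$, yields
\[
\sup_\tau\ES(R(\sigma,\tau))=\sup_\tau\min_mF_\tau(m)
=\min_m\sup_\tau F_\tau(m)\ge\min_m\{m+Y(m)/\alpha\}.
\]
Finally, divide $Y(m)\ge\alpha(v-m)^+$ by $1-m$ to get the last assertion.
\end{proof}

The next lemma is the main step, and the only one that uses the
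$\G_{\theta_k}$-measurability of $X_k$ in an essential way. For a nonincreasing
function $q$ and $\eta,y\ge0$, write
\[
D[q](\eta,y)=\int_\eta^y\big(q(\eta)-q(s)\big)\,ds .
\]
The integral is oriented, so $D[q]\ge0$ on both sides of $\eta$.

\begin{lemma}\label{structure}
Under Assumption \ref{A1}, there is a nonincreasing right-continuous function
$q:[0,\infty)\to[0,1]$ such that

(a) $V(y)-V(y')\ge\int_y^{y'}q(s)\,ds$ whenever $y\le y'$;

(b) $V-D[q](\eta,\cdot)$ is guaranteed for every $\eta\ge0$.
\end{lemma}

\begin{proof}
\emph{Step 1: single crossing.} The function
$(1-\varphi_x(y))/(1+y)=\min\{1-x,1/(1+y)\}$ is nonincreasing in $y$. The
property
\begin{equation}\label{cross}
y\mapsto\frac{1-F(y)}{1+y}\ \text{ is nonincreasing}
\end{equation}
of a function $F$ is preserved by maxima, minima and averages. It therefore
holds for $V_k$, for $C_k$, and for $\E[\varphi_X\,|\,\G_{\theta_k}]$ whenever
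$X$ takes values in $[0,1]$. For a line $\ell(y)=x-(1-x)y$, the quotient in
(\ref{cross}) is constant. Hence, if $F$ satisfies (\ref{cross}),
\begin{equation}\label{cross2}
F(y_0)\ge\ell(y_0)\quad\Longrightarrow\quad F\ge\ell\ \text{ on }[y_0,\infty).
\end{equation}

\emph{Step 2: the induction.} Let $R_k(\sigma,\tau)$ be the payoff of the game
whose first decision is at the $k$th signal, so that $R_{N+1}=\xi$. We construct
$\G_{\theta_k}$-measurable, nonincreasing, right-continuous random functions
$q_k$ with values in $[0,1]$ such that:
\begin{itemize}
\item[(a$_k$)] $V_k(y)-V_k(y')\ge\int_y^{y'}q_k(s)\,ds$ for $y\le y'$;
\item[(b$_k$)] for each finite $\G_{\theta_k}$-measurable $\eta\ge0$, there is
$\tau$ such that, for every $\sigma$, almost surely
\[
\E[\varphi_{R_k(\sigma,\tau)}(y)\,|\,\G_{\theta_k}]
\ge V_k(y)-D[q_k](\eta,y)\quad\text{for all }y\ge0.
\]
\end{itemize}
For $k=N+1$ we read $\G_{\theta_{N+1}}$ as $\mathcal F$ and take $q_{N+1}=0$.
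The lemma follows from the case $k=1$, with $q=\E[q_1]$ and deterministic $\eta$.

Suppose that the claims hold for $k+1$. Write
\[
C=C_k,\qquad p=\E[q_{k+1}\,|\,\G_{\theta_k}],\qquad x=X_k,\qquad
\ell(y)=x-(1-x)y .
\]
Then (a$_{k+1}$) gives
\begin{equation}\label{Cp}
C(y)-C(y')\ge\int_y^{y'}p(s)\,ds,\qquad y\le y'.
\end{equation}
Let $\kappa=\inf\{y\ge0:C(y)\ge\ell(y)\}\in[0,\infty]$, which is
$\G_{\theta_k}$-measurable. By (\ref{cross2}), $C<\ell$ on $[0,\kappa)$ and
$C\ge\ell^+$ on $[\kappa,\infty)$. If $0<\kappa<\infty$, then
$C(\kappa)=\ell(\kappa)$.

Given $\eta$, Player II stops at the $k$th signal on
$E^{(2)}_k\cap\{\eta<\kappa\}$. If the game goes on, he follows the strategy from
(b$_{k+1}$) with the parameter
\[
\eta'=\eta\wedge\kappa\ \text{ on }E^{(1)}_k,\qquad\eta'=\eta\ \text{ elsewhere}.
\]
For any $\sigma$, his continuation payoff
$\hat C=\E[\varphi_{R_{k+1}(\sigma,\tau)}\,|\,\G_{\theta_k}]$ then satisfies
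\begin{equation}\label{cont}
\hat C\ge C-D[p](\eta',\cdot).
\end{equation}
Outside $E^{(1)}_k\cup E^{(2)}_k$ we set $q_k=p$, and both claims are immediate.

\emph{Step 3: a signal of Player II.} On $E^{(2)}_k$ we have $V_k=\ell$ on
$[0,\kappa)$ and $V_k=C$ on $[\kappa,\infty)$. Set
\[
q_k=(1-x)\one_{[0,\kappa)}+p\,\one_{[\kappa,\infty)}.
\]
The cases $\kappa=0$ and $\kappa=\infty$ are immediate, so let
$0<\kappa<\infty$. For $y>\kappa$,
\[
\int_\kappa^yp(s)\,ds\le C(\kappa)-C(y)\le\ell(\kappa)-\ell(y)=(1-x)(y-\kappa).
\]
Thus $p(\kappa)\le1-x$, and $q_k$ is nonincreasing. Property (a$_k$) holds on
each side of $\kappa$, and hence everywhere by continuity of $V_k$.

If $\eta<\kappa$, Player II stops and obtains $\ell^+$. The right-hand side of
(b$_k$) equals $\ell(y)$ for $y\le\kappa$. For $y>\kappa$, it equals
\[
C(y)+\int_\kappa^yp(s)\,ds-(1-x)(y-\kappa)\le C(\kappa)-(1-x)(y-\kappa)=\ell(y).
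\]
If $\eta\ge\kappa$, he continues. The right-hand sides of (\ref{cont}) and
(b$_k$) agree for $y\ge\kappa$. For $y<\kappa$, the former exceeds the latter by
$C(y)-C(\kappa)-\int_y^\kappa p(s)\,ds$, which is nonnegative by (\ref{Cp}).

\emph{Step 4: a signal of Player I.} On $E^{(1)}_k$ we have $V_k=C$ on
$[0,\kappa)$ and $V_k=\ell^+$ on $[\kappa,\infty)$. Set
$q_k=p\,\one_{[0,\kappa)}$. This function is nonincreasing and right-continuous,
and (a$_k$) again holds on each side of $\kappa$. If Player I stops, the payoff
is $\ell^+\ge V_k$, so (b$_k$) holds. Suppose that he continues.

If $\eta<\kappa$, then $D[p](\eta,y)\le D[q_k](\eta,y)$ for all $y$, with
equality for $y\le\kappa$. Since $C\ge V_k$, (\ref{cont}) implies (b$_k$).

If $\eta\ge\kappa$, then $\eta'=\kappa$. For $y<\kappa$,
\[
D[p](\kappa,y)\le\int_y^\kappa p(s)\,ds=D[q_k](\eta,y),
\]
and (\ref{cont}) again suffices. For the remaining $y$, evaluate (\ref{cont}) at
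$\kappa$ to get $\hat C(\kappa)\ge C(\kappa)\ge\ell(\kappa)$. The function
$\hat C$ is nonnegative and satisfies (\ref{cross}). By (\ref{cross2}),
$\hat C\ge\ell^+=V_k$ on $[\kappa,\infty)$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
The formula for $\ov$ is Lemma \ref{convex}(iii). Fix $v\in(0,1)$ with
$v\le\ov$, and put $w=v-\delta(v)$. We show that $\alpha\varphi_w$ is guaranteed.
The bound then follows from Lemma \ref{convex}(ii) by taking $v=\ov$, or
$v\uparrow1$ if $\ov=1$. The case $\ov=0$ is trivial.

\emph{Step 1: normalization.} Use the variable $z=(1-v)y/v$, divide $V$ and all
guaranteed functions by $\alpha v$, and divide $q$ by $\alpha(1-v)$. We keep the
same names. Properties (a) and (b) of Lemma \ref{structure} are unchanged,
although $q$ may now exceed $1$. Lemma \ref{convex}(iii) gives $V(z)\ge1-z$. It
suffices to guarantee the line
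\[
\Lambda(z)=1-z-\delta_0-\delta_1z,\qquad
\delta_0=\frac{\delta(v)}v,\quad\delta_1=\frac{\delta(v)}{1-v},
\]
because $\Lambda^+$ is the rescaled $\alpha\varphi_w$. The definition of $\delta$
gives
\begin{equation}\label{identity}
\big(\sqrt{\delta_0}+\sqrt{2(\delta_0+\delta_1)}\big)^2-\delta_1
=\frac{\delta(v)}{v(1-v)}\Big[\big(\sqrt{1-v}+\sqrt2\big)^2-v\Big]=1.
\end{equation}

\emph{Step 2: two guaranteed functions.} Set $q(0-)=\infty$. For $\eta\ge0$ and
finite $\rho\in[q(\eta),q(\eta-)]$, the function
\[
H_{\eta,\rho}(z)=V(z)-\int_\eta^z(\rho-q(s))\,ds
\]
is guaranteed. For $\eta>0$, it is a convex combination of
$V-D[q](\eta,\cdot)$ and the locally uniform limit of $V-D[q](\eta',\cdot)$ as
$\eta'\uparrow\eta$. For $\eta=0$, it is a minorant of $V-D[q](0,\cdot)$.

By (a), $q$ is integrable, so $z_*=\inf\{z:q(z)<1\}$ is finite. Put
\[
B(z)=\int_0^z(1-q(s))^+\,ds,\qquad h(z)=1-z-B(z).
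\]
We claim that, for $\eta\ge z_*$,
\begin{equation}\label{tangent}
H_{\eta,\rho}(z)\ge h(z)+B(\eta)+(1-\rho)(z-\eta),\qquad z\ge0.
\end{equation}
For $z\ge z_*$, the difference of the two sides is $V(z)-(1-z)\ge0$. For $z<z_*$
it is $V(z)-\int_z^{z_*}q(s)\,ds-(1-z_*)$, which by (a) is at least
$V(z_*)-(1-z_*)\ge0$.

Taking $(\eta,\rho)=(z_*,1)$ in (\ref{tangent}) shows that $h$, and hence $h^+$,
is guaranteed. The function $h$ is concave, with $h(0)=1$ and slopes in
$[-2,-1]$. It therefore vanishes at a point $z_1=1-a$ with $a\in[0,1/2]$, and
$B(z_1)=a$. If $a=0$, then $h^+(z)=(1-z)^+\ge\Lambda(z)$ and we are done.

Otherwise $z_1>z_*$. Let $\beta=1-q(z_1)$, the right derivative of $B$ at $z_1$.
Convexity of $B$ gives $a/(1-a)\le\beta\le1$. Taking $(\eta,\rho)=(z_1,q(z_1))$
in (\ref{tangent}) shows that $h(z)+a+\beta(z-z_1)$ is guaranteed.

\emph{Step 3: mixing.} By Lemma \ref{convex}(i), the function
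\[
H(z)=\pi h^+(z)+(1-\pi)\big(h(z)+a+\beta(z-z_1)\big),\qquad
\pi=\min\Big\{1,\frac{\delta_0+\delta_1(1-a)}a\Big\},
\]
is guaranteed. We first check that
\begin{equation}\label{key}
(1-\pi)(1-2a)\le\delta_0 .
\end{equation}
This is clear if $\pi=1$ or $a=1/2$. Otherwise the Cauchy--Schwarz inequality and
(\ref{identity}) give
\[
\frac{\delta_0}{1-2a}+\pi
=\frac{\delta_0}{1-2a}+\frac{2(\delta_0+\delta_1)}{2a}-\delta_1\ge1 .
\]

On $[0,z_1]$ the function $H$ is concave, and at the endpoints
\begin{align*}
H(0)&=1-(1-\pi)(\beta z_1-a)\ge1-(1-\pi)(1-2a)\ge\Lambda(0),\\
H(z_1)&=(1-\pi)a\ge a-\delta_0-\delta_1(1-a)=\Lambda(z_1).
\end{align*}
So $H\ge\Lambda$ there. On $[z_1,\infty)$, the slope of $H$ is at least
$-(1-\pi)(2-\beta)$. If $\pi<1$, then (\ref{key}) and $a\le1/2$ give
\[
(1-\pi)(1-\beta)\le\frac{(1-\pi)(1-2a)}{1-a}\le\frac{\delta_0}a\le\pi .
\]
In all cases the slope of $H$ is thus at least $-1$, while that of $\Lambda$ is
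$-1-\delta_1$. Hence $H\ge\Lambda$ on $[0,\infty)$, and $\Lambda$ is guaranteed.
\end{proof}

\section{Games with deferred settlement}

We now allow the amount due on stopping to remain unknown until maturity.

\begin{assumption}\label{A2}
The processes $L$ and $U$ are
$\mathcal B([0,\infty))\otimes\mathcal F_T$-measurable, $\xi$ is
$\mathcal F_T$-measurable, and all three take values in $[0,1]$.
\end{assumption}

The recursion (\ref{rec}) still solves the risk-neutral games once
$\varphi_{X_k}$ is replaced by $\E[\varphi_{X_k}\,|\,\G_{\theta_k}]$. The
$N$-signal approximation and Lemma \ref{convex} hold with the same proofs. The
single crossing property, however, is lost.

For $0\le w<v<1$, put
\[
\Gamma(v,w)=\int_0^{w/(1-w)}\frac{1-w}{\varphi_v(y)}\,dy
=\frac{1-w}{1-v}\,\ln\frac{v(1-w)}{v-w}.
\]
The substitution $t=(1-w)y$ shows that $\Gamma(v,\cdot)$ is strictly increasing.
It runs from $0$ to $\infty$, so $\Gamma(v,w)=1$ has a unique root
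$w^*(v)\in(0,v)$, which is continuous in $v$.

\begin{theorem}\label{deferred}
Fix $\alpha\in(0,1)$, $\lambda^{(1)},\lambda^{(2)}>0$ and $v\in(0,1)$.

(i) Under Assumption \ref{A2}, $\ov\ge v$ implies $\uv\ge w^*(v)$.

(ii) For each $\varepsilon>0$, there is a game satisfying Assumption \ref{A2},
with deterministic horizon, such that $\ov\ge v-\varepsilon$ and
$\uv\le w^*(v)+\alpha+\varepsilon$.
\end{theorem}

\begin{proof}
Part (ii) is proved in section \ref{ex2}. For (i), continuity of $w^*$ reduces
the claim to the $N$-signal game. An optimal strategy of Player II for the payoff
$\varphi_R(\eta)$ secures $V(\eta)\ge\alpha\varphi_v(\eta)$. Since $\varphi_R$ is
nonnegative and nonincreasing, the function
$\alpha\varphi_v(\eta)\one_{[0,\eta]}$ is guaranteed.

Let $w=w^*(v)$, and average these functions over $\eta$ with the probability
density $(1-w)/\varphi_v(\eta)$ on $[0,w/(1-w)]$. The average is
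$\alpha\varphi_w$, and it is a uniform limit of finite convex combinations. Lemma
\ref{convex} gives $\uv\ge w$.
\end{proof}

Equalizing densities of this type are familiar from the analysis of first-price
auctions; see Syrgkanis and Tardos \cite{ST}.

\begin{corollary}
Suppose that the payoffs are measurable as in Assumption \ref{A2}, bounded and
nonnegative. Then $\uv\ge(1-1/e)\,\ov$. No larger constant holds for all such
games and all $\alpha\in(0,1)$. Moreover, there is no $c>0$ such that
$\uv^-\ge c\,\ov^-$ for all such games and all $\alpha\in(0,1)$.
\end{corollary}

\begin{proof}
For $\rho\in(0,1)$, $\Gamma(v,\rho v)\to-\ln(1-\rho)$ as $v\downarrow0$. Hence
$w^*(v)/v\to1-1/e$. Apply Theorem \ref{deferred}(i) to $R/K$ and let $K\to\infty$
to get the inequality. Optimality follows from (ii), taking $v$ small and then
$\alpha$ and $\varepsilon$ much smaller.

For $\rho>1$, $\Gamma(v,1-\rho(1-v))\to\rho\ln\frac\rho{\rho-1}>1$ as
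$v\uparrow1$. Hence $(1-w^*(v))/(1-v)\to\infty$. The last assertion follows from
(ii) and the reflection $R\mapsto1-R$ used in Corollary \ref{ratio}.
\end{proof}

\section{Examples}

\subsection{Example I: Extremal games with adapted payoffs}\label{ex1}

We prove Theorem \ref{main}(ii). Let $\alpha\le1/2$, $v\in(0,1)$ and
$b\in(0,v/2)$, and put $c=(v-b)/(1-b)\in(0,1)$. Let $T>0$ be deterministic.
Choose disjoint events $A_1,A_2\in\mathcal F_{T/3}$, each of probability
$\alpha(1-b)$. Choose also an event $S$, determined by $W_T-W_{2T/3}$, of
probability $b/(1-b)$. Define
\[
U_t=1-(1-c)\one_{A_1}\one_{[T/3,2T/3)}(t),\qquad
L_t=c\,\one_{A_2}\one_{[T/3,2T/3)}(t),\qquad
\xi=\one_{(A_1\cup A_2)\cap S}.
\]
Assumption \ref{A1} holds and $L\le U$. On $A_i$, player $i$ can exchange the
lottery $\one_S$ for the sure amount $c$.

Cancelling a stop of Player I at which $U=1$ cannot increase $R$, whatever Player
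II does. Likewise, cancelling a stop of Player II at which $L=0$ cannot decrease
$R$. Since $\ES$ is monotone, neither value changes if each player is restricted
to stopping for the amount $c$. For such strategies put
\[
s=\PP(\sigma<T\,|\,A_1),\qquad t=\PP(\tau<T\,|\,A_2),\qquad z=s+t.
\]
Then $s$ and $t$ range over $[0,p_1]$ and $[0,p_2]$, where
$p_i=1-e^{-\lambda^{(i)}T/3}$. Each value is reached by stopping at the first
signal in a suitable subinterval of $[T/3,2T/3)$.

The event $S$ is independent of $\G_{2T/3}$. Therefore
\begin{equation}\label{law}
\PP(R=1)=\alpha b(2-z),\qquad\PP(R=c)=\alpha(1-b)z,
\end{equation}
and $R=0$ otherwise. Averaging the top $\alpha$ of this distribution gives
\begin{align*}
\ES(R)&=b(2-z)+c\min\{(1-b)z,\ 1-b(2-z)\}\\
&=v-d_0(1-z)^+-d_1(z-1)^+,
\end{align*}
where $d_0=v-2b$ and $d_1=b(1-v)/(1-b)$.

As $T\to\infty$ we have $p_i\to1$, so the two values converge to those of this
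function on $(s,t)\in[0,1]^2$. There, Player II answers $s$ by $t=1-s$ and
obtains the maximum $v$. By concavity, Player I answers $t$ by $s=0$ or $s=1$.
Hence
\[
\ov\to v,\qquad
\uv\to v-\min_{t\in[0,1]}\max\{d_0(1-t),d_1t\}
=v-\Big(\frac1{d_0}+\frac1{d_1}\Big)^{-1}.
\]
With $\gamma=\sqrt{2(1-v)}$ and $b=v/(2+\gamma)$, we get
\[
\frac1{d_0}+\frac1{d_1}
=\frac{2+\gamma}{v\gamma}+\frac{2+2\gamma+\gamma^2}{v\gamma^2}
=\frac{2(1+\gamma)^2}{v\gamma^2}=\frac1{\delta(v)} .
\]
The limiting gap is continuous in $b$ and tends to $0$ as $b\downarrow0$. It thus
takes every value in $(0,\delta(v)]$, which proves Theorem \ref{main}(ii).

\begin{remark}
For $v=1/2$, the extremal game offers the sure amount $2/5$ against a unit prize
won with probability $1/5$. The limiting values are $1/2$ and $7/16$. Private
randomization does not close the gap, because (\ref{law}) and the ranges of $s$
and $t$ are the same for randomized strategies.
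\end{remark}

\subsection{Example II: Extremal games with deferred settlement}\label{ex2}

We prove Theorem \ref{deferred}(ii). Fix $n\ge1$ and, for $j=0,\dots,n$, put
\[
u_j=v(1-j/n),\qquad y_j=\frac{u_j}{1-u_j},\qquad c_j=u_j+\alpha(v-u_j).
\]
Both $u_j$ and $c_j$ decrease in $j$, and $\varphi_v(y_j)=(v-u_j)/(1-u_j)$. Let
$T>0$ be deterministic, and divide $[0,T/2)$ into consecutive intervals
$I_0,I_0',\dots,I_n,I_n'$ of equal length. Let $\zeta$ be a function of
$W_T-W_{T/2}$ that is uniform on $[0,1]$. Set
\[
U_t=c_j\ \text{ on }I_j,\qquad
L_t=\one_{\{\zeta<\alpha\varphi_v(y_j)\}}\ \text{ on }I_j'.
\]
At all other times let $U=1$ and $L=0$, and let $\xi=0$. Player I is offered a
falling sequence of sure payments, and Player II an improving sequence of
lotteries.

Let $\Omega_T\in\G_{T/2}$ be the event that every interval contains a signal of
each player. Then $\varepsilon_T=1-\PP(\Omega_T)\to0$ as $T\to\infty$. Note that
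$\zeta$ is independent of $\G_{T/2}$.

\emph{The upper value.} Given $m\in[0,v]$, let $u_j$ be the smallest grid point
with $u_j\ge m$. Let Player II stop at his first signal in $I_j'$. On $\Omega_T$
there are two possibilities. If Player I stops earlier, then
$R-m\ge c_j-u_j=\alpha(v-u_j)$. Otherwise
\[
\E[(R-m)^+\,|\,\G_{T/2}]=\alpha\varphi_v(y_j)(1-m)\ge\alpha(v-u_j).
\]
Thus $Y(m)\ge\alpha(v-m-1/n)-\varepsilon_T$, and this is trivially true for
$m>v$. Lemma \ref{convex}(iii) gives
\begin{equation}\label{up2}
\ov\ge v-1/n-\varepsilon_T/\alpha .
\end{equation}

\emph{The lower value.} Fix $\tau$. Let $\eta=y_j$ if $\tau\in I_j'$, and let
$\eta=0$ if $\tau$ lies in none of the intervals $I_j'$. Put
\[
F(y)=\E[\varphi_v(\eta)\one_{\{\eta>y\}}],\qquad
w_\tau=\inf_\sigma\ES(R(\sigma,\tau))-\alpha-\varepsilon_T/\alpha .
\]
Suppose that Player I stops at his first signal in $I_j$. On $\Omega_T$, the
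payoff exceeds $c_j$ only if $\eta>y_j$ and the lottery is won. Taking $m=c_j$ in
(\ref{RU}) gives
\[
\ES(R)\le c_j+(1-c_j)F(y_j)+\varepsilon_T/\alpha,
\qquad\text{so}\qquad w_\tau\le u_j+(1-u_j)F(y_j).
\]
Rounding $m\in[0,1)$ down to the grid does not change $F(m/(1-m))$. Since
$F\le1$, it follows that $w_\tau\le m+(1-m)F(m/(1-m))$ for all such $m$.

Consequently $F\ge\varphi_w$ for every $w\in(0,v)$ with $w\le w_\tau$. Let
$\psi=1/\varphi_v$, which is increasing on $[0,y_0)$. Fubini's theorem and
integration by parts give
\[
1\ge\PP(0<\eta<y_0)=\psi(0)F(0)+\int_0^{y_0}F\,d\psi
\ge\psi(0)\varphi_w(0)+\int_0^{y_0}\varphi_w\,d\psi=\Gamma(v,w).
\]
Every such $w$ is therefore at most $w^*(v)$. As $w^*(v)<v$, we conclude that
$w_\tau\le w^*(v)$. Since $\tau$ was arbitrary,
\begin{equation}\label{low2}
\uv\le w^*(v)+\alpha+\varepsilon_T/\alpha .
\end{equation}
Choosing $n$ and then $T$ large in (\ref{up2}) and (\ref{low2}) proves Theorem
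\ref{deferred}(ii).

\section{Conclusions}

For bounded adapted payoffs and $\alpha\le1/2$, we have determined exactly how
far a Poisson-constrained Dynkin game under expected shortfall can be from having
a value. The worst case already occurs when each player faces one choice between
a sure amount and a lottery. Further rounds of play cannot enlarge the gap. For
small $\alpha$, deferring the settlement can.

Several questions remain. First, we have not determined the optimal bound for
$\alpha>1/2$, for a fixed horizon and fixed intensities, or for deferred
settlement at a fixed $\alpha$. Second, the strategy in Lemma \ref{structure}
updates its threshold at the opponent's signals, so it relies on both signal
sequences being public, as they are in \cite{LS20}. We do not know whether
(\ref{intro}) holds when each player sees only his own signals.

\end{document}
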